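\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\algnewcommand\INPUT{\item[\textbf{INPUT:}]}
\algnewcommand\OUTPUT{\item[\textbf{OUTPUT:}]}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\prk}{\psi_{\mathrm{rank}}}
\newcommand{\pbl}{\psi_{\mathrm{block}}}
\newcommand{\CS}{C_{\mathrm{SNR}}}
\newcommand{\Test}{\mathrm{Test}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}
\allowdisplaybreaks

\title{Detecting a network change point from the first post-change network}
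\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a change in a sequence of independent Bernoulli networks can be detected from the very first network that follows it. Let $n$ be the network size, $\rho\ge\log(n)/n$ a known bound on the edge probabilities, $\kappa_0$ the normalised Frobenius jump size, $\Delta$ the change point and $\alpha$ the overall false alarm probability, and put $L=\log(\Delta/\alpha)$. Immediate detection is possible, with probability $1-\alpha-\delta$ for any fixed $\delta>0$, once
\[
\kappa_0^2n\rho\gtrsim
\begin{cases}
\min\{r,\ \sqrt r\,L^{1/4}\}+r\rho+L/n, & \text{rank-$r$ changes, in polynomial time},\\[2pt]
\log(r)+\frac rn\sqrt{n\log(r)+L}+r^2\rho/n+L/n, & \text{$r$-block changes, by exhaustive search}.
\end{cases}
\]
We prove minimax lower bounds, over change points in $[\Delta,2\Delta)$, that match both rates up to constants. They require $n$ large and $\alpha,\kappa_0$ below small constants. The first also requires $\kappa_0^2\lesssim1/\log(n)$, unless one of $r$, $L$ and $1/\rho$ is bounded. The second also requires $r\le n/\log^3(n)$ or $\rho\ge n^{-1/2}\log^4(n)$.

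For dense networks and $L\le n$, the two thresholds are $r$ and $r^2/n+\log(r)$. These are the factors in the two delay bounds of Yu, Madrid Padilla, Wang and Rinaldo, which therefore cannot be improved at delay one. For sparse networks they can. The dependence on $r$ comes from having only one network: with two, $\kappa_0^2n\rho\gtrsim\sqrt L$ suffices for every rank.
\end{abstract}

\section{Introduction}

Suppose that independent adjacency matrices $A(1),A(2),\ldots$ on $n$ nodes arrive one at a time, and that their mean moves from $\Theta_1$ to $\Theta_2$ after an unknown time $\Delta$. The best that a monitoring procedure can do is to stop at time $\Delta+1$. We study how large the change has to be for this to be possible, when the probability of ever raising a false alarm is at most $\alpha$.

The question matters when observations are far apart. A network of trade flows or interbank exposures may be recorded once a quarter, and waiting for a second post-change network is then costly. The probability of immediate detection is also a classical criterion in sequential analysis, under which Shewhart's chart is optimal for known distributions \citep{PK,Mou}.

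Our starting point is \cite{YPWR}. Let $\rho$ bound the edge probabilities, and put $\kappa_0=\|\Theta_2-\Theta_1\|_\F/(n\rho)$ and $L=\log(\Delta/\alpha)$. They obtain detection delays of order
\begin{equation}\label{eq-source}
\frac{rL}{\kappa_0^2n\rho}\qquad\text{and}\qquad\frac{\{r^2/n+\log(r)\}L}{\kappa_0^2n\rho},
\end{equation}
the first in polynomial time for changes of rank $r$, and the second by an NP-hard procedure for block models with $r$ communities. Their procedures consume two networks per step. The reason they give is that a Bernoulli variable equals its own square, so that one observation does not reveal the square of its mean. Related offline problems are treated by \cite{WYR} and \cite{EK}, and an online problem with missing values by \cite{XDY}.

Without structure, the obstacle is absolute. \cite{GGCL} show that one graph per population cannot detect a difference in Frobenius norm even when $\kappa_0$ is a constant, while two graphs can as soon as $\kappa_0^2n\rho\gtrsim1$. The model of \cite{YPWR} puts a rank constraint on the difference alone, and so interpolates between tractable and impossible single-network problems. We determine this interpolation.

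\subsection{List of contributions}

\begin{itemize}
\item We give a polynomial-time procedure, which does not know $r$ or $\kappa_0$, that detects a rank-$r$ change immediately with constant probability when
\[
\kappa_0^2n\rho\gtrsim\prk:=\min\{r,\sqrt r\,L^{1/4}\}+r\rho+L/n
\]
(Theorem~\ref{thm-upper}). We prove a matching lower bound for $\kappa_0^2\lesssim1/\log(n)$. It extends to all $\kappa_0$ below a small constant if one of $r$, $L$ and $1/\rho$ is bounded (Theorem~\ref{thm-lower}).

\item For changes with $r$ blocks, we show that the threshold is
\[
\pbl:=\log(r)+\frac rn\sqrt{n\log(r)+L}+\frac{r^2\rho}{n}+\frac Ln
\]
(Theorem~\ref{thm-block}). The lower bound holds for $\kappa_0$ below a small constant, provided that $r\le n/\log^3(n)$ or $\rho\ge n^{-1/2}\log^4(n)$.

\item It follows that the factors $r$ and $r^2/n+\log(r)$ in \eqref{eq-source} are optimal at delay one in dense networks. At delay two, no dependence on $r$ is needed (Proposition~\ref{prop-two}).
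\end{itemize}

The main tool for the lower bounds is a comparison of positive semidefinite kernels (Lemma~\ref{lem-kernel}). It bounds the Bernoulli second moment by a Gaussian one from which the contribution of the squared entries has been removed.

We write $\|\cdot\|_\F$, $\|\cdot\|_\op$ and $\|\cdot\|_\infty$ for the Frobenius, operator and entrywise maximum norms, and $\|\cdot\|_{S_p}$ for the Schatten $p$-norm. The Euclidean inner product of vectors or matrices is $(\cdot,\cdot)$, and $\|\cdot\|$ is the Euclidean norm of a vector. A \emph{sign} is a uniform random element of $\{-1,1\}$. The positive constants $c$ and $C$ may change from line to line.

\section{Methods}\label{sec-methods}

\begin{definition}
A graphon is a symmetric matrix $\Theta\in[0,\rho]^{n\times n}$. A network with graphon $\Theta$ is a symmetric matrix $A$ with zero diagonal whose entries $A_{ij}$, $i<j$, are independent $\mathrm{Bernoulli}(\Theta_{ij})$ variables.
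\end{definition}

Like \cite{YPWR}, we estimate the direction of the change from one part of the data and test along that direction on another. The second stage is Algorithm~\ref{alg-test}. Its clipping step gives Gaussian tails at the required level, however sparse the network is. When a symmetric matrix is passed to it, we mean the vector of entries above the diagonal.

\begin{algorithm}[ht]
\begin{algorithmic}
\INPUT Vectors $x,w$ indexed by pairs of nodes, $\ell\ge1$.
\State If $w=0$, return $0$;
\State $\bar w_e\leftarrow\mathrm{sign}(w_e)\min\{|w_e|/\|w\|,\ \sqrt{\rho/\ell}\}$ for every pair $e$;
\OUTPUT $\mathbf 1\{(\bar w,x)>3\sqrt{\rho\ell}\}$.
\end{algorithmic}
\caption{Clipped linear test. $\Test(x,w,\ell)$}\label{alg-test}
\end{algorithm}

With one post-change network we cannot split in time, so Algorithm~\ref{alg-main} splits the pairs and then the nodes. Throughout, $\ell_t=\log(2t^2/\alpha)$.

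\begin{algorithm}[ht]
\begin{algorithmic}
\INPUT $\{A(t)\}_{t\ge1}$, $\rho$, $\alpha$, $\tau>0$.
\For{$t=2,3,\ldots$}
\State $X\leftarrow A(t)-A(t-1)$;
\State $X^{(1)}\leftarrow X$ with each pair set to zero independently with probability $1/2$;\quad $X^{(2)}\leftarrow X-X^{(1)}$;
\State $S\leftarrow\sum_{i:|\lambda_i|\ge\tau}\lambda_iv_iv_i^\top$, where $(\lambda_i,v_i)$ are the eigenpairs of $X^{(1)}$;
\State Give the nodes independent uniform colours in $\{1,2,3,4\}$;
\State $P_a\leftarrow$ the coordinate projection onto the nodes of colour $a$;
\State $Y\leftarrow X^{(2)}-S$;\quad $W\leftarrow P_1YP_2YP_3YP_4$;
\State Stop if $\Test(X^{(2)},S,\ell_t)=1$ or $\Test(X^{(2)},W+W^\top,\ell_t)=1$;
\EndFor
\OUTPUT The stopping time $T$.
\end{algorithmic}
\caption{Immediate detection of a low-rank change}\label{alg-main}
\end{algorithm}

The first direction $S$ is the singular value thresholding estimator of \cite{Cha}. It captures the eigenvalues of the change that stand out from the noise. The second direction $W$ handles a change spread over many eigenvalues, all below the noise level. It predicts the entry between a node of colour 1 and a node of colour 4 from the paths of length three that join them. The second test is thus a clipped count of signed four-cycles. Subtracting $S$ keeps a few large eigenvalues from dominating $\|W\|_\F$.

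Each step takes one eigendecomposition and a fixed number of matrix products, and only the previous network is stored.

\section{Theory}

Section~\ref{sec-ass} fixes the model. Sections~\ref{sec-main} and \ref{sec-lb} treat low-rank changes, Section~\ref{sec-block} treats block changes, and Section~\ref{sec-comp} relates the results to earlier work. The proofs are in the Appendices.

\subsection{Assumptions}\label{sec-ass}

\begin{assumption}\label{ass-1}
The networks $A(1),A(2),\ldots$ are independent. The bound $\rho\in(0,1]$ is known, $n\ge3$, $n\rho\ge\log(n)$ and $\alpha\in(0,1/e]$.
\end{assumption}

\begin{assumption}[One change point]\label{ass-2}
For some $\Delta\ge1$, the graphon of $A(t)$ is $\Theta_1$ for $t\le\Delta$ and $\Theta_2$ for $t>\Delta$. We write
\[
H=\Theta_2-\Theta_1,\qquad\kappa=\|H\|_\F,\qquad\kappa_0=\kappa/(n\rho),\qquad L=\log(\Delta/\alpha)\ge1.
\]
\end{assumption}

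Assumption~\ref{ass-1} is always in force. Let $\mathcal D(\alpha)$ be the class of possibly randomised stopping times $T$ such that $\P(T<\infty)\le\alpha$ whenever all networks share one graphon.

\subsection{Main results}\label{sec-main}

\begin{theorem}\label{thm-upper}
For every $\delta\in(0,1)$ there are constants $C_\tau,\CS$, depending only on $\delta$, such that the output $T$ of Algorithm~\ref{alg-main} with $\tau=C_\tau\sqrt{n\rho}$ has the following properties.
\begin{itemize}
\item[(i)] $T\in\mathcal D(\alpha)$.
\item[(ii)] Under Assumption~\ref{ass-2}, if $\mathrm{rank}(H)\le r\le n$ and $\kappa_0^2n\rho\ge\CS\,\prk$, then
\[
\P(T=\Delta+1)\ge1-\alpha-\delta.
\]
\end{itemize}
\end{theorem}

One pre-change network is enough, and $\Theta_1$ is arbitrary. The first bound in \eqref{eq-source} becomes a constant only when $\kappa_0^2n\rho\gtrsim rL$. We compare this with $\prk$ in three cases.
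\begin{itemize}
\item (Dense networks.) If $\rho\asymp1$, then $\prk\asymp r+L/n$. The false alarm constraint is free until $L$ reaches $rn$.
\item (Sparse networks.) If $L\asymp1$, then $\prk\asymp\sqrt r+r\rho$. The rank enters through its square root as long as $\rho\le r^{-1/2}$.
\item (Rare false alarms.) If $\rho\le r^{-1/2}$, then $\prk$ grows like $\sqrt r\,L^{1/4}$ until $L=r^2$. It stays of order $r$ until $L=rn$, and is of order $L/n$ afterwards.
\end{itemize}

For contrast, we record what a second network gives. For bounded $L$ this is the rate of \cite{GGCL}.

\begin{proposition}\label{prop-two}
Let $T$ be the first $t\ge4$ with $\Test\{A(t)-A(t-2),A(t-1)-A(t-3),\ell_t\}=1$. Then $T\in\mathcal D(\alpha)$. Under Assumption~\ref{ass-2}, if $\Delta\ge2$ and $\kappa_0^2n\rho\ge\CS\sqrt L$ for a large enough $\CS$ depending only on $\delta$, then $\P(\Delta<T\le\Delta+2)\ge1-\alpha-\delta$.
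\end{proposition}

\subsection{A lower bound}\label{sec-lb}

In the lower bounds, $\kappa_0>0$ is a prescribed number, $L=\log(\Delta/\alpha)$, and $\P_{\nu,H}$ is the law of the data when the graphon moves from $\Theta_1=(\rho/2)\mathbf 1\mathbf 1^\top$ to $\Theta_1+H$ after time $\nu$. We call a symmetric matrix $H$ \emph{admissible} if $\|H\|_\infty\le\rho/2$ and $\|H\|_\F\ge\kappa_0n\rho$.

\begin{theorem}\label{thm-lower}
There are absolute constants $c,C,n_0$ with the following property. Let $n\ge n_0$, $1\le r\le n$ and $\Delta\ge1$, and assume one of
\begin{itemize}
\item[(a)] $\kappa_0^2n\rho\le c\,\prk$ and $\kappa_0^2\le c/\min\{r,\log(n)\}$;
\item[(b)] $\kappa_0^2n\rho\le c\,(\sqrt r+r\rho+L/n)$ and $\kappa_0^2\le c$.
\end{itemize}
Then for every $T\in\mathcal D(\alpha)$ there are $\nu\in[\Delta,2\Delta)$ and an admissible $H$ of rank at most $r$ such that
\begin{equation}\label{eq-lb}
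\P_{\nu,H}(T=\nu+1)\le Ce^{-L/4}.
\end{equation}
If $L$ is replaced by $\log(1/\alpha)$ throughout, then one can take $\nu=\Delta$.
\end{theorem}

The bound holds even if $\Theta_1$ is known. The rate in (b) is of order $\prk$ when one of $r$, $L$ and $1/\rho$ is bounded. Some upper limit on $\kappa_0$ is unavoidable, since $\kappa_0\le1$ for every change.

Theorem~\ref{thm-lower} limits how far \eqref{eq-source} can be improved. Let $\rho\asymp1$ and let $\alpha$ be small. Suppose that a rule in $\mathcal D(\alpha)$ guarantees $0<T-\Delta\le\lceil f/(\kappa_0^2n\rho)\rceil$ with probability $1/2$, for rank-$r$ changes of all sizes. Then $f\gtrsim r$. Moreover, for bounded $L$, the squared jump needed for delay one is at least of order $r$ times the squared jump needed for delay two.

\subsection{An exhaustive procedure for stochastic block models}\label{sec-block}

\begin{definition}
A symmetric matrix $H$ has $r$ blocks if $H_{ij}=Q_{z_iz_j}$ for all $i,j$, for some $Q\in\mathbb R^{r\times r}$ and some labelling $z\in\{1,\ldots,r\}^n$.
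\end{definition}

The blocks may have any sizes. A labelling $z$ divides the pairs $i<j$ into at most $r^2$ cells, according to the value of $\{z_i,z_j\}$. In each cell $g$ with $N_g\ge2$ pairs, fix two disjoint subsets $I_g$ and $J_g$ of size $\lfloor N_g/2\rfloor$. Given $X$, let $w^z(X)$ equal the average of $X$ over $I_g$ on every pair of $J_g$, and zero elsewhere. With $X(t)=A(t)-A(t-1)$, define
\[
T_r=\min\Big\{t\ge2:\ \Test\big\{X(t),w^z(X(t)),\ell_t+n\log(r)\big\}=1\text{ for some }z\in\{1,\ldots,r\}^n\Big\}.
\]

\begin{theorem}\label{thm-block}
Let $2\le r\le n$.
\begin{itemize}
\item[(i)] $T_r\in\mathcal D(\alpha)$. Under Assumption~\ref{ass-2}, if $H$ has $r$ blocks and $\kappa_0^2n\rho\ge\CS\,\pbl$ for a large enough $\CS$ depending only on $\delta$, then $\P(T_r=\Delta+1)\ge1-\alpha-\delta$.
\item[(ii)] There are absolute constants $c,C,n_0$ with the following property. Let $n\ge n_0$, and assume that $r\le n/\log^3(n)$ or $\rho\ge n^{-1/2}\log^4(n)$. If $\kappa_0^2n\rho\le c\,\pbl$ and $\kappa_0^2\le c$, then the conclusions of Theorem~\ref{thm-lower} hold with an admissible $H$ that has $r$ blocks.
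\end{itemize}
\end{theorem}

In (ii), both graphons are stochastic block models. For $\rho\asymp1$ we have $\pbl\asymp r^2/n+\log(r)+L/n$, so the second factor in \eqref{eq-source} is also optimal at delay one. For $L\le n$, the threshold on $\kappa^2$ is then $r^2+n\log(r)$, the estimation rate of \cite{GLZ}. In a single dense network, detecting the change is therefore as hard as estimating it.

In sparse networks with many blocks, detection is easier than estimation, whose rate is $\rho\{r^2+n\log(r)\}$ \citep{KTV}. For bounded $L$, $\pbl$ is of order $\log(r)$ up to $r=\sqrt{n\log(n)}$. It is of order $r\sqrt{\log(n)/n}$ up to $r=\sqrt{n\log(n)}/\rho$, and of order $r^2\rho/n$ afterwards.

\subsection{Comparisons with existing work}\label{sec-comp}

The guarantees of \cite{YPWR} hold with probability $1-\alpha$, while ours allow a further fixed probability $\delta$ of a miss. We do not use their lower bound (Proposition 3 there). Its proof draws a new perturbation for each post-change network, whereas $\Theta_2$ is fixed in the model. Proposition~\ref{prop-two} shows that its factor $r^2/n$ does not prevent detection within two steps with probability $1-\alpha-\delta$.

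For $\Delta=1$, our results concern two-sample testing with one graph per sample. \cite{GGCL} solve that problem without structure, in the Frobenius and operator norms; see \cite{Dan} for other entrywise norms. The terms $r\rho$ and $r^2\rho/n$ in our lower bounds come from confining their impossibility construction to a submatrix. An operator norm test gives a sufficient condition linear in $r$. In Gaussian models with known variance, a sum of squares gives a rank-free rate at constant level \citep[e.g.][]{CN}.

The closest earlier lower bound that we know of is in \cite{CKLN}, on matrix completion with unknown noise variance and no repeated entries. They obtain a factor $\sqrt r$ at constant level, for a restricted range of ranks, and our label frame prior is of their type. The role of four-cycles in comparing partly observed Wishart and Gaussian matrices is studied by \cite{BBH}. The term $\log(r)$ in $\pbl$ is the counterpart of the threshold of \cite{BMNN}, who treat a fixed number of communities and bounded degree.

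Signed cycle counts are established network statistics \citep{BDER,JKL}, including for the comparison of two networks \citep{JKLM}. Splitting the pairs at random is used for cross-validation by \cite{LLZ}, and colouring nodes to count cycles goes back to \cite{AYZ}. To our knowledge, the thresholds $\prk$ and $\pbl$, with their joint dependence on $r$, $\rho$ and $L$, are new.

\section{Discussions}

Our bounds leave two regions unresolved. For low-rank changes, the region is $\kappa_0^2\gg1/\log(n)$ with $r$, $L$ and $1/\rho$ all diverging. There the entries of our prior would exceed the allowed range. For block changes, it is $r>n/\log^3(n)$ with $\rho<n^{-1/2}\log^4(n)$. We also do not know whether the thresholds change if $\delta$ is required to be as small as $\alpha$.

For block changes with $r\le\sqrt n$ and bounded $L$, exhaustive search needs $\kappa_0^2n\rho\gtrsim\log(r)$, while our polynomial-time guarantee needs $\sqrt r+r\rho$. We prove no computational lower bound. By Proposition~\ref{prop-two}, any such gap at bounded $L$ disappears when one more network is observed.

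\appendix
\section*{Appendices}

Appendix~\ref{app-lem} contains the lemmas and Appendix~\ref{app-proofs} the proofs of the main results.

\section{Auxiliary lemmas}\label{app-lem}

We quote three published results.
\begin{itemize}
\item[(F1)] \citep[Corollary 3.12 and Remark 3.13]{BvH} Let $E$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centred, bounded by 2 and of variance at most $v$. Then $\E\|E\|_\op\le C\{\sqrt{nv}+\sqrt{\log(n)}\}$.
\item[(F2)] \citep[Theorem 6.1.1]{Ver} If $G$ has zero diagonal and $\epsilon,\epsilon'$ are independent vectors of independent signs, then $\E\exp(\epsilon^\top G\epsilon)\le\E\exp(4\epsilon^\top G\epsilon')$.
\item[(F3)] \citep[Theorem 4.1.1]{Tro} Let $M=\sum_i\epsilon_iM_i$, with independent signs $\epsilon_i$ and fixed $k\times k$ matrices $M_i$. If $\sum_iM_iM_i^\top$ and $\sum_iM_i^\top M_i$ have operator norm at most $v$, then $\P(\|M\|_\op\ge x)\le2k\exp\{-x^2/(2v)\}$.
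\end{itemize}

\begin{lemma}\label{lem-test}
Let $w$ be fixed. Assume that the $x_e$ with $w_e\ne0$ are independent, with $|x_e|\le1$, $\E x_e^2\le2\rho$ and means $\mu_e\in[-\rho,\rho]$.
\begin{itemize}
\item[(i)] If these means vanish, then $\P\{\Test(x,w,\ell)=1\}\le e^{-\ell}$.
\item[(ii)] If $(w,\mu)\ge K_\delta\sqrt{\rho\ell}\,\|w\|>0$, where $K_\delta=4+\sqrt{6/\delta}$, then $\P\{\Test(x,w,\ell)=0\}\le\delta/3$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume $\|w\|=1$. Put $b=\sqrt{\rho/\ell}$. The sum $(\bar w,x)$ has variance at most $2\rho$, and its terms are bounded by $b$. In case (i), by Bernstein's inequality it exceeds $2\sqrt{\rho\ell}+2b\ell/3\le3\sqrt{\rho\ell}$ with probability at most $e^{-\ell}$. In case (ii),
\[
|(w-\bar w,\mu)|\le\rho\sum_e|w_e|\mathbf 1\{|w_e|>b\}\le\rho/b=\sqrt{\rho\ell}.
\]
The mean of $(\bar w,x)$ therefore exceeds the threshold by at least $\sqrt{6\rho/\delta}$, and Chebyshev's inequality applies.
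\end{proof}

\begin{lemma}\label{lem-chaos}
Let $\epsilon,\epsilon'$ be independent vectors of independent signs.
\begin{itemize}
\item[(i)] If $\|G\|_\op\le1/2$, then $\E\exp(\epsilon^\top G\epsilon')\le\exp\{\|G\|_\F^2(1+\|G\|_\op^2)/2\}$.
\item[(ii)] If $G$ has zero diagonal and $\|G\|_\op\le1/8$, then $\E\exp(\epsilon^\top G\epsilon)\le\exp(10\|G\|_\F^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
As $\cosh(x)\le e^{x^2/2}$, the expectation in (i) does not decrease if $\epsilon$ and then $\epsilon'$ are replaced by standard Gaussian vectors. It then equals $\det(I-GG^\top)^{-1/2}$, and $-\log(1-x)\le x+x^2$ on $[0,1/4]$. Part (ii) follows from (i) and (F2).
\end{proof}

For a finitely supported prior $\pi$ on admissible matrices, let $H,H'$ be independent draws from $\pi$, and put
\[
\mathcal M(\pi)=\E\prod_{i<j}\big(1+H_{ij}H'_{ij}/\sigma^2\big),\qquad\sigma^2=\frac\rho2\Big(1-\frac\rho2\Big)\ge\frac\rho4.
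\]

\begin{lemma}\label{lem-reduce}
If $\mathcal M(\pi)\le C^2e^{L/2}$, then for every $T\in\mathcal D(\alpha)$, \eqref{eq-lb} holds for some $\nu\in[\Delta,2\Delta)$ and some $H$ in the support of $\pi$. With $\log(1/\alpha)$ in place of $L$, it holds for $\nu=\Delta$.
\end{lemma}

\begin{proof}
Let $\P_\infty$ be the law with constant graphon $\Theta_1$. The events $\{T=\nu+1\}$ are disjoint. Hence each has $\P_\infty$-probability at most $\alpha$, and one with $\nu\in[\Delta,2\Delta)$ has probability at most $\alpha/\Delta=e^{-L}$. This event depends only on $A(1),\ldots,A(\nu+1)$ and on the randomisation of $T$. On these variables, the likelihood ratio of $\int\P_{\nu,H}\,d\pi(H)$ to $\P_\infty$ is
\[
\int\prod_{i<j}\big[1+H_{ij}\{A_{ij}(\nu+1)-\rho/2\}/\sigma^2\big]\,d\pi(H),
\]
which has second moment $\mathcal M(\pi)$. By the Cauchy--Schwarz inequality, $\int\P_{\nu,H}(T=\nu+1)\,d\pi(H)\le\{\mathcal M(\pi)e^{-L}\}^{1/2}$.
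\end{proof}

The usual way to bound $\mathcal M(\pi)$ is through $1+x\le e^x$. This replaces the Bernoulli model by a Gaussian one, in which squares are informative, and so it cannot give a threshold above $\sqrt L$ for the priors below. The next lemma gains a factor $e^{-\gamma^2/2}$ over that bound.

\begin{lemma}\label{lem-kernel}
Let $0\le\beta_0\le\beta/3$ and $\gamma=\beta m$. Let $h,h'\in\mathbb R^{m\times m}$ be independent draws from a finitely supported law, on whose support
\begin{equation}\label{eq-flat}
\|h\|_\F^2\ge m^2-5m\qquad\text{and}\qquad\sum_{i,j}h_{ij}^4\le30m^2.
\end{equation}
Then
\[
\E\prod_{i,j}(1+\beta_0h_{ij}h'_{ij})\le C\exp(C\gamma^4/m^2)\ \E\exp\{\beta(h,h')-\gamma^2/2\}.
\]
\end{lemma}

\begin{proof}
Put $b=\beta^2/2$ and $\phi_j(x)=(\beta^j/j!)^{1/2}x^j$, so that $e^{\beta xy}=\sum_{j\ge0}\phi_j(x)\phi_j(y)$. We have
\[
1+bx^2=\phi_0(x)+\sqrt b\,\phi_2(x),\qquad\sqrt\beta\,x(1+bx^2)=\phi_1(x)+\sqrt{3b}\,\phi_3(x).
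\]
The two coefficient vectors are orthogonal, with squared norms $1+b$ and $1+3b$. By Bessel's inequality,
\[
e^{\beta xy}-(1+bx^2)(1+by^2)\Big(\frac1{1+b}+\frac{\beta xy}{1+3b}\Big)
\]
is a positive semidefinite kernel on $\mathbb R$. Since $\beta(1+b)/(1+3b)\ge\beta_0$, it follows that, in the positive semidefinite order,
\[
0\preceq1+\beta_0xy\preceq\frac{(1+b)e^{\beta xy}}{(1+bx^2)(1+by^2)}.
\]
This relation is preserved by tensor powers. Take the $m^2$-th power and integrate both arguments against the law of $h$. With $g(h)=\prod_{i,j}(1+bh_{ij}^2)$, we obtain
\[
\E\prod_{i,j}(1+\beta_0h_{ij}h'_{ij})\le(1+b)^{m^2}\,\E\frac{e^{\beta(h,h')}}{g(h)g(h')}.
\]
Here $(1+b)^{m^2}\le e^{\gamma^2/2}$. By \eqref{eq-flat} and $\log(1+x)\ge x-x^2/2$ for $x\ge0$,
\[
\log g(h)\ge bm^2-5bm-15b^2m^2\ge\gamma^2/2-C-C\gamma^4/m^2,
\]
and the same holds for $h'$.
\end{proof}

Our priors are built from two kinds of random matrices with unit rows.

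\begin{definition}
Let $1\le k\le m$ and $B=\lceil2m/k\rceil\le3m/k$.
\begin{itemize}
\item A \emph{dense frame} is an $m\times k$ matrix of independent signs, divided by $\sqrt k$.
\item A \emph{label frame} is an $m\times k$ matrix with rows $\epsilon_je_{z_j}^\top$, where the $\epsilon_j$ are independent signs. The labels $z_1,\ldots,z_m$ are drawn in turn, independently of the signs, each uniformly among the labels used fewer than $B$ times so far.
\end{itemize}
We put $s=k$ for a dense frame and $s=1$ for a label frame.
\end{definition}

At most $m/B\le k/2$ labels are ever exhausted. So, given the past, $z_j$ takes each value with probability at most $2/k$. Call $V$ \emph{regular} if $\|V\|_\op^2\le C_0m/k$. By (F1), applied to the symmetric dilation, we can fix an absolute constant $C_0\ge3$ such that a dense frame is regular with probability at least $0.9$. A label frame satisfies $\|V\|_\op^2\le B$ and is always regular.

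\begin{lemma}\label{lem-overlap}
There is an absolute constant $c_0>0$ such that the following holds. Let $V$ be a fixed regular $m\times k$ matrix with unit rows, and let $V'$ be a frame of either kind. If $|\lambda|\le c_0sk/m$, then
\[
\E\exp\{\lambda(\|V^\top V'\|_\F^2-m)\}\le\exp(C\lambda^2m^2/k^2).
\]
\end{lemma}

\begin{proof}
The matrix $\Gamma=VV^\top-I$ has zero diagonal, and $\|V^\top V'\|_\F^2-m=\tr(V'^\top\Gamma V')$. Regularity gives $\|\Gamma\|_\op\le C_0m/k$, and also $\sum_i\Gamma_{ij}^2\le\|V\|_\op^2\le C_0m/k$ for every $j$.

For a dense frame, $\tr(V'^\top\Gamma V')$ is a sum of $k$ independent copies of $\epsilon^\top\Gamma\epsilon/k$. Lemma~\ref{lem-chaos}(ii) bounds the expectation by $\exp(10\lambda^2\|\Gamma\|_\F^2/k)\le\exp(10C_0\lambda^2m^2/k^2)$.

For a label frame with labels $z'$, the trace is $\epsilon^\top\Gamma'\epsilon$, where $\Gamma'_{ij}=\Gamma_{ij}\mathbf 1\{z'_i=z'_j\}$. The matrix $\Gamma'$ is a direct sum of principal submatrices of $\Gamma$, so $\|\Gamma'\|_\op\le\|\Gamma\|_\op$. By Lemma~\ref{lem-chaos}(ii), the expectation is at most
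\[
\E\exp\Big(20\lambda^2\sum_j\xi_j\Big),\qquad\xi_j=\sum_{i<j}\Gamma_{ij}^2\mathbf 1\{z'_i=z'_j\}.
\]
We have $20\lambda^2\xi_j\le20c_0^2C_0k/m\le1$ and $\E(\xi_j\mid z'_1,\ldots,z'_{j-1})\le2C_0m/k^2$. Using $e^x\le1+2x$ on $[0,1]$ for $j=m,\ldots,1$ in turn, we get the bound $\exp(80C_0\lambda^2m^2/k^2)$.
\end{proof}

\section{Proofs of main results}\label{app-proofs}

In the upper bounds, $c$ and $C$ may depend on $\delta$ but not on $\CS$. The entries of a difference of two independent networks are bounded by 1, have second moments at most $2\rho$, and have means in $[-\rho,\rho]$. We regard the statistics at time $t$ as defined whether or not the procedure has already stopped.

\begin{proof}[Proof of Theorem~\ref{thm-upper}]
\textbf{Step 1 - False alarms.} Let $\mathcal A$ be the $\sigma$-field generated by $X^{(1)}$ and the random split of the pairs. Given $\mathcal A$, the matrix $S$ is fixed and the entries of $X^{(2)}$ above the diagonal are independent. Given also the colouring, $W$ is a function of the entries of $X^{(2)}$ between colours $\{1,2\}$, $\{2,3\}$ and $\{3,4\}$, and it is supported between colours $\{1,4\}$. So Lemma~\ref{lem-test} applies conditionally to both tests. The probability of stopping before a change is therefore at most $\sum_{t\ge2}2e^{-\ell_t}\le\alpha$, which proves (i).

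It remains to show that at $t=\Delta+1$ one of the tests returns 1 with probability at least $1-\delta$. At this time $\ell_t\le5L$. With $D=n\rho\ge1$, the hypothesis reads
\begin{equation}\label{eq-snr}
\kappa^2\ge\CS\big[D\min\{r,\sqrt r\,L^{1/4}\}+rn\rho^2+\rho L\big].
\end{equation}

\step{Step 2 - The spectral direction.} Let $G=\E(X^{(2)}\mid\mathcal A)$. This is $H$ with its diagonal and a random half of the pairs set to zero. The variable $\|G\|_\F^2$ has mean at least $(\kappa^2-n\rho^2)/2$ and variance at most $\rho^2\kappa^2$. By (F1) and the inequalities of Markov and Chebyshev, the event
\[
\|X^{(1)}-H/2\|_\op\le\tau/4,\qquad\|G-H/2\|_\op\le\tau/4,\qquad\|G\|_\F^2\ge\kappa^2/4
\]
has probability at least $1-\delta/3$, if $C_\tau$ and $\CS$ are large. The diagonal of $H$ adds at most $\rho/2$ to the operator norms. From now on we condition on $\mathcal A$ and assume this event.

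We have $\|X^{(1)}-G\|_\op\le\tau/2$ and $\tau\|S\|_{S_1}\le\|S\|_\F^2$. Hence
\[
(S,G)=\|S\|_\F^2-(S,X^{(1)}-G)\ge\|S\|_\F^2/2.
\]
Let $w$ and $\mu$ be the parts of $S$ and $G$ above the diagonal. Then $(w,\mu)=(S,G)/2\ge\|S\|_\F^2/4\ge\|S\|_\F\|w\|/4$. If $\|S\|_\F\ge12K_\delta\sqrt{\rho L}$, then by Lemma~\ref{lem-test}(ii) the first test returns 1 with probability at least $1-\delta/3$. So we may assume that
\begin{equation}\label{eq-smallS}
\|S\|_\F^2\le C\rho L.
\end{equation}

\step{Step 3 - The residual.} Let $R=G-S$ and $q=\tr(R^4)$. Then
\[
\|R\|_\op\le\|G-X^{(1)}\|_\op+\|X^{(1)}-S\|_\op\le2\tau\le C\sqrt D.
\]
By \eqref{eq-snr} and \eqref{eq-smallS}, $(R,H)=\|G\|_\F^2-(S,H)\ge\kappa^2/8$. As $H$ has rank at most $r$, H\"older's inequality for Schatten norms gives
\[
\kappa^2/8\le\|R\|_\op\sqrt r\,\kappa\qquad\text{and}\qquad\kappa^2/8\le q^{1/4}r^{1/4}\kappa.
\]
The first inequality says that $\kappa^2\le CrD$. For large $\CS$, the minimum in \eqref{eq-snr} therefore cannot equal $r$. Thus $L\le r^2\le n^2$ and $\kappa^2\ge\CS D\sqrt r\,L^{1/4}$. The second inequality says that $q\ge8^{-4}\kappa^4/r$. Consequently, for any given $\eta\in(0,1)$ and large enough $\CS$,
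\begin{equation}\label{eq-eta}
D\rho L\le D^2\sqrt L\le\eta q\qquad\text{and}\qquad\rho\kappa^2\le n\rho^2\kappa^2\le\eta q.
\end{equation}

Let $d_i$, $g_i$ and $s_i$ be the squared norms of the $i$th rows of $R$, $G$ and $S$. Then $d_i\le CD$, $g_i\le n\rho^2$ and $s_i\le2d_i+2g_i\le CD$. Therefore
\begin{equation}\label{eq-rows}
\sum_id_i^2\le8\sum_i(g_i^2+s_i^2)\le8n\rho^2\kappa^2+CD\rho L\le C\eta q.
\end{equation}
Let $R_0$ be $R$ with its diagonal set to zero, so that $\|R-R_0\|_{S_4}^4\le\sum_id_i^2$. Let $q_0$ be the sum of $R_{ij}R_{jk}R_{kl}R_{li}$ over distinct $i,j,k,l$. The remaining nonzero terms of $\tr(R_0^4)$ have $i=k$ or $j=l$, and they sum to at most $2\sum_id_i^2$. By \eqref{eq-rows}, for small $\eta$,
\[
q_0\ge\tr(R_0^4)-2\sum_id_i^2\ge q/2.
\]

\step{Step 4 - The colouring.} The variable $\Phi=\tr(P_1RP_2RP_3RP_4R)$ has mean $q_0/256$. The terms of $\Phi$ that involve node $i$ sum to $e_i^\top RP_aRP_bRP_cRe_i$, where $a,b,c$ are the other three colours in cyclic order. This is at most $d_i\|R\|_\op^2$ in absolute value. So recolouring node $i$ changes $\Phi$ by at most $CDd_i$. By the Efron--Stein inequality, \eqref{eq-eta} and \eqref{eq-rows},
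\[
\mathrm{Var}(\Phi)\le CD^2\sum_id_i^2\le C\eta^2q^2.
\]
Moreover, for every colouring,
\[
|\tr(P_1RP_2RP_3RP_4S)|\le\|R\|_{S_4}^2\|R\|_\op\|S\|_\F\le C\sqrt{qD\rho L}\le C\sqrt\eta\,q.
\]
Since $G=R+S$, for small $\eta$ we have, with probability at least $1-C\eta^2$,
\begin{equation}\label{eq-colour}
\tr(P_1RP_2RP_3RP_4G)\ge q/1024.
\end{equation}

\step{Step 5 - The cycle direction.} Fix a colouring that satisfies \eqref{eq-colour}. Write $Y=R+E$, where $E=X^{(2)}-G$, and write $Y_{ab}=P_aYP_b$, and similarly for the other matrices. The blocks $E_{12},E_{23},E_{34}$ are independent. Each has independent centred entries of variance at most $2\rho$. For each of these blocks and any fixed matrix $N$,
\[
\E\|Y_{ab}N\|_\F^2\le(\|R\|_\op^2+2D)\|N\|_\F^2\le CD\|N\|_\F^2,\qquad\E\{\tr(E_{ab}N)\}^2\le2\rho\|N\|_\F^2.
\]
We apply these bounds to the three terms of
\[
W-R_{12}R_{23}R_{34}=E_{12}Y_{23}Y_{34}+R_{12}E_{23}Y_{34}+R_{12}R_{23}E_{34},
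\]
and to $W$ itself. Together with \eqref{eq-eta}, they give
\[
\E\{(W,G)-\tr(R_{12}R_{23}R_{34}G)\}^2\le C\rho D^2\kappa^2\le C\eta^2q^2,\qquad\rho L\,\E\|W\|_\F^2\le C\rho LnD^3\le C\eta^2q^2.
\]
With probability at least $1-C\eta$, we thus have $(W,G)\ge q/2048$ and $\sqrt{\rho L}\,\|W\|_\F\le\sqrt\eta\,q$.

The part $w$ of $W+W^\top$ above the diagonal satisfies $\|w\|=\|W\|_\F$ and $(w,\mu)=(W,G)$. Choose $\eta$ so small that the condition of Lemma~\ref{lem-test}(ii) follows, and that the exceptional probabilities in Steps 4 and 5 sum to at most $\delta/3$. Outside these exceptional events, the second test fails with probability at most $\delta/3$. With Step 2, the total failure probability is at most $\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-two}]
The two arguments of the test are independent, so Lemma~\ref{lem-test}(i) bounds the probability of stopping before a change by $\alpha$. At $t=\Delta+2$ we have $\ell_t\le CL$, and both arguments have mean $\mu=(H_{ij})_{i<j}$, where $\|\mu\|^2\ge(\kappa^2-n\rho^2)/2\ge\kappa^2/4$. The variable $(w,\mu)$ has mean $\|\mu\|^2$ and variance at most $2\rho\|\mu\|^2$, and $\E\|w\|^2\le\rho n^2$. With probability at least $1-2\delta/3$, therefore,
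\[
(w,\mu)/\|w\|\ge c\kappa^2/(n\sqrt\rho)\ge c\,\CS\sqrt{\rho L}.
\]
Lemma~\ref{lem-test}(ii) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-block}(i)]
The vector $w^z$ depends on the entries in $\bigcup_gI_g$ and is supported on $\bigcup_gJ_g$. Lemma~\ref{lem-test}(i) and a union bound over $t$ and the $r^n$ labellings bound the probability of stopping before a change by $\alpha$.

Now let $t=\Delta+1$ and $\ell=\ell_t+n\log(r)$. Let $z$ be a labelling for $H$, and write $w=w^z$ and $\mu=(H_{ij})_{i<j}$. The hypothesis gives $\kappa^2\ge c\,\CS(\rho\ell+\rho r\sqrt\ell+r^2\rho^2)$. Let $\mu_g$ be the value of $H$ on cell $g$, and put $u^2=\sum_g|I_g|\mu_g^2$. At most $r^2$ cells consist of one pair, and $|I_g|\ge N_g/3$ for the others. So
\[
u^2\ge\tfrac13\big\{(\kappa^2-n\rho^2)/2-r^2\rho^2\big\}\ge\kappa^2/12.
\]
The variable $(w,\mu)=\sum_g\mu_g\sum_{e\in I_g}X_e$ has mean $u^2$ and variance at most $2\rho u^2$. Also $\E\|w\|^2\le u^2+2\rho r^2$. With probability at least $1-2\delta/3$, therefore,
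\[
(w,\mu)/\|w\|\ge c\min\{u,\ u^2/(r\sqrt\rho)\}\ge K_\delta\sqrt{\rho\ell},
\]
and Lemma~\ref{lem-test}(ii) applies.
\end{proof}

In the remaining proofs all constants are absolute, $n$ is large, and $c$ denotes constants that can be made as small as needed by decreasing the constant in the statement. Each threshold is at most a sum of five terms. It thus suffices to assume that $\kappa_0^2n\rho$ is at most $c$ times one term, and to find a prior in the relevant class with $\mathcal M(\pi)\le Ce^{L/2}$. Lemma~\ref{lem-reduce} then applies. Primes denote independent copies.

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
\textbf{Step 1 - The terms $L/n$ and $1$.} The point mass at $H=\kappa_0\rho\mathbf 1\mathbf 1^\top$ has $\mathcal M\le\exp(2\kappa_0^2n^2\rho)$. This settles the term $L/n$. For $H=\kappa_0\rho\,\epsilon\epsilon^\top$, where $\epsilon$ is a vector of independent signs,
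\[
\mathcal M\le\E\exp\{2\kappa_0^2\rho(\epsilon,\epsilon')^2\}\le(1-4\kappa_0^2n\rho)^{-1/2},
\]
which is bounded if $\kappa_0^2n\rho\le c$. Both priors have rank one and two blocks. For bounded $r$, both $\prk$ and $\pbl$ are at most $C(1+L/n)$. So here and in the next proof we may assume that $r$ exceeds a large constant.

\step{Step 2 - The term $r\rho$.} Let $m=\lfloor n/2\rfloor$ and $k=\lfloor r/2\rfloor\le m$. Take disjoint sets of $k$ and $m$ nodes. Let $H$ equal $\rho/2$ times independent signs on the pairs between them, and zero elsewhere. Then $\mathrm{rank}(H)\le r$ and $\mathcal M=1$. As $\|H\|_\F^2=km\rho^2/2$, the prior is admissible if $\kappa_0^2n\rho\le cr\rho$.

\step{Step 3 - Bipartite priors.} For $h\in\mathbb R^{m\times m}$, let
\begin{equation}\label{eq-embed}
H=3\kappa_0\rho\begin{pmatrix}0&h\\h^\top&0\end{pmatrix},
\end{equation}
with a zero row and column added if $n$ is odd. If $h$ satisfies \eqref{eq-flat} and $\kappa_0\|h\|_\infty\le1/6$, then $H$ is admissible. Put
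\[
\beta_0=9\kappa_0^2\rho^2/\sigma^2,\qquad\beta=108\kappa_0^2\rho\ge3\beta_0,\qquad\gamma=\beta m\le54\kappa_0^2n\rho.
\]
For a prior on such $h$, Lemma~\ref{lem-kernel} gives
\begin{equation}\label{eq-M}
\mathcal M\le C\exp(C\gamma^4/m^2)\ \E\exp\{\beta(h,h')-\gamma^2/2\}.
\end{equation}

\step{Step 4 - The low-rank prior.} Let $h=UV^\top$, where $U$ is an $m\times k$ matrix of independent signs and $V$ is an independent frame. We take a dense frame in case (a) and a label frame in case (b). Then $\mathrm{rank}(H)\le2k\le r$. We condition on the event that $V$ is regular, \eqref{eq-flat} holds and $\|h\|_\infty^2\le\min\{s,8\log(m)\}$. On this event $H$ is admissible, by the assumed bound on $\kappa_0^2$.

For a label frame, $h$ has entries $\pm1$ and the event is certain. For a dense frame, each $h_{ij}$ is a normalised sum of $k$ independent signs, and the entries of $h$ are pairwise independent. Thus $\E h_{ij}^2=1$, $\E h_{ij}^4\le3$ and $\mathrm{Var}(\|h\|_\F^2)\le2m^2$. By the inequalities of Chebyshev, Markov and Hoeffding, the event fails with probability at most $0.1+0.08+0.1+2m^{-2}\le1/2$.

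\step{Step 5 - The second moment.} For the one remaining term, we have $\gamma\le c\min\{k,\sqrt k\,L^{1/4}\}$ in case (a) and $\gamma\le c\sqrt k$ in case (b). In both cases
\[
\gamma^2\le csk\qquad\text{and}\qquad\gamma^4/k^2\le cL.
\]
The integrand in \eqref{eq-M} is positive. At the cost of a factor 4, we can therefore use the unconditioned law, keeping only the indicator that $V$ and $V'$ are regular. Put $M=V^\top V'$. Then $(h,h')=\sum_iU_i^\top MU'_i$, where the $U_i$ are the rows of $U$, and $\beta\|M\|_\op\le C_0\gamma/k\le1/2$. By Lemma~\ref{lem-chaos}(i),
\[
\E\big\{e^{\beta(h,h')}\mid V,V'\big\}\le\exp(\lambda\|M\|_\F^2),\qquad\lambda=\frac{\gamma^2}{2m}\Big(1+\frac{C_0^2\gamma^2}{k^2}\Big)\le\frac{\gamma^2}m\le\frac{c_0sk}m.
\]
We now drop the indicator for $V'$ and apply Lemma~\ref{lem-overlap} given $V$. Since $\lambda m-\gamma^2/2=C_0^2\gamma^4/(2k^2)$ and $k\le m$,
\[
\mathcal M\le C\exp\big(C\gamma^4/m^2+\lambda m-\gamma^2/2+C\lambda^2m^2/k^2\big)\le C\exp(C\gamma^4/k^2)\le Ce^{L/2}.\qedhere
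\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-block}(ii)]
By Step 1 of the previous proof, we may take $r$ large, and four terms remain: $r^2\rho/n$, $r\sqrt L/n$, $\log(r)$ and $r\sqrt{\log(r)/n}$. We keep the notation $m,\beta_0,\beta,\gamma$. In Steps 2--4 we use \eqref{eq-embed} with $h\in\{-1,1\}^{m\times m}$, so that $H$ is admissible and \eqref{eq-M} holds. There $h$ has at most $2k$ distinct rows and $2k$ distinct columns, so $H$ has $4k+1\le r$ blocks.

\step{Step 1 - The term $r^2\rho/n$.} Let $H$ equal $\rho/2$ times independent signs on the pairs within a set of $r-1$ nodes, and zero elsewhere. It has $r$ blocks, and $\mathcal M=1$. As $\|H\|_\F^2=(r-1)(r-2)\rho^2/4$, it is admissible if $\kappa_0^2n\rho\le cr^2\rho/n$.

\step{Step 2 - The term $r\sqrt L/n$.} Let $k=\lfloor(r-1)/4\rfloor$. Divide the rows, and also the columns, into $k$ fixed groups of size at most $2m/k$. Let $h$ equal an independent sign on each of the $k^2$ resulting rectangles. If $N_g$ denotes their areas, then
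\[
\mathcal M\le\prod_g\cosh(\beta_0N_g)\le\exp\Big(\frac{\beta^2}2\sum_gN_g^2\Big)\le\exp(2\gamma^2m^2/k^2).
\]
This is at most $e^{L/2}$ if $\gamma\le cr\sqrt L/n$.

\step{Step 3 - The term $\log(r)$.} Let $k$ be the largest power of two not exceeding $\min\{(r-1)/4,m^{1/4}\}$. Then $\log(r)\le C\log(k)$, so we may assume that $\gamma\le c\log(k)$. Let $h=VQ\widetilde V^\top$. Here $Q$ is a fixed $k\times k$ Hadamard matrix, $V$ is a label frame, and the rows of $\widetilde V$ are independent and uniform on $\{\pm e_1,\ldots,\pm e_k\}$.

Put $F=\|V^\top V'\|_\F^2$ and $N=(VQ)^\top V'Q$. Then $\|N\|_\F^2=k^2F$ and $\|N\|_\infty\le\min\{m,k\sqrt F\}$. Since $\cosh(x)\le1+x^2\cosh(x)/2$,
\[
\E\big\{e^{\beta(h,h')}\mid V,V'\big\}=\Big\{\frac1{k^2}\sum_{a,b}\cosh(\beta N_{ab})\Big\}^m\le\exp\Big\{\frac{\gamma^2}{2m}F\cosh(\beta\|N\|_\infty)\Big\}.
\]
If $F\le2m$, then $\beta^2\|N\|_\infty^2\le2\gamma^2k^2/m\le1$. The exponent is then at most $\gamma^2F/(2m)+2\gamma^4k^2/m\le\gamma^2F/(2m)+1$. If $F>2m$, the exponent is at most $\gamma^2e^\gamma(F-m)/m$. Hence
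\[
\E e^{\beta(h,h')-\gamma^2/2}\le e\,\E\exp\Big\{\frac{\gamma^2}{2m}(F-m)\Big\}+\E\exp\Big\{\frac{\gamma^2e^\gamma}m(F-m)\Big\}.
\]
As $\gamma^2e^\gamma\le c_0k$, Lemma~\ref{lem-overlap} bounds both terms by a constant. By \eqref{eq-M}, $\mathcal M\le C$.

\step{Step 4 - The term $r\sqrt{\log(r)/n}$.} If $r\le\sqrt{n\log(n)}$, this term is at most $C\log(r)$. If $r>n/\log^3(n)$, the assumption on $\rho$ makes it at most $r^2\rho/n$. So let $\sqrt{n\log(n)}\le r\le n/\log^3(n)$. Take $k=\lfloor(r-1)/4\rfloor$ and $B=\lceil2m/k\rceil$. Then
\begin{equation}\label{eq-range}
\beta^2mB^2\le c\log(k),\qquad B^2\le Cm/\log(n),\qquad B\ge\log^3(n).
\end{equation}
In particular, $\beta B^2\le1/2$ and $\gamma^2\le ck$.

Let $h=VQ\widetilde V^\top$, where now $V$ and $\widetilde V$ are label frames and $Q$ is a $k\times k$ matrix of independent signs, all three independent. Put
\[
M=V^\top V',\qquad\widetilde M=\widetilde V^\top\widetilde V',\qquad F=\|M\|_\F^2,\qquad\widetilde F=\|\widetilde M\|_\F^2.
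\]
Then $(h,h')=(Q,MQ'\widetilde M^\top)$ is a bilinear form in $Q$ and $Q'$. Its matrix is $\widetilde M\otimes M$, and $M$ and $\widetilde M$ have operator norms at most $B$. Let $\Xi$ be the expectation of $e^{\beta(h,h')-\gamma^2/2}$ over $Q$ and $Q'$. By Lemma~\ref{lem-chaos}(i),
\begin{equation}\label{eq-Xi}
\Xi\le\exp\Big\{\frac{\beta^2}2(F\widetilde F-m^2)+\frac{\beta^4B^2}2\|M\|_\op^2F\widetilde F\Big\}\le\exp(\beta^2F\widetilde F).
\end{equation}
By \eqref{eq-M}, it is enough to show that $\E\Xi\le C$.

Let $z,z'$ be the labels of $V,V'$. Let $Z$ count the ordered pairs $i\ne j$ with $z_i=z_j$ and $z'_i=z'_j$, and define $\widetilde Z$ in the same way from $\widetilde V,\widetilde V'$. Then $|F-m|\le Z\le mB$, and likewise for $\widetilde F$ and $\widetilde Z$.

\step{Step 4.1 - Large overlaps.} Fix $z$ and reveal the $z'_j$ in turn. Each increases $Z$ by an amount in $[0,2B]$, whose conditional mean is at most $4B/k$. By convexity, for $u\ge0$,
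\[
\E e^{uZ/(2B)}\le\{1+2(e^u-1)/k\}^m\le\exp(Be^u).
\]
For $x\in[m,mB]$, choose $e^u=x/(2B^2)$. This gives
\[
\P(Z\ge x)\le\exp\Big\{-\frac{x\,l(x)}{2B}\Big\},\qquad l(x)=\log\Big(\frac x{2eB^2}\Big).
\]
By \eqref{eq-range}, $l\ge2$ on $[m,mB]$. Hence $l(x)/x$ is decreasing there, and
\[
\frac{l(x)}x\ge\frac{l(mB)}{mB}\ge\frac{\log(k)}{2mB}\ge16\beta^2B.
\]
So $l(x)\ge1+l(x)/2\ge1+8\beta^2Bx$, and $\P(Z\ge x)\le\exp\{-x/(2B)-4\beta^2x^2\}$. If $\max\{Z,\widetilde Z\}=x>m$, then $\Xi\le\exp(4\beta^2x^2)$ by \eqref{eq-Xi}. Summing over the integers $x$,
\[
\E\big[\Xi\,\mathbf 1\{\max(Z,\widetilde Z)>m\}\big]\le2mB\,e^{-m/(2B)}\le2mB\,e^{-k/6}\le1.
\]

\step{Step 4.2 - Small overlaps.} If $Z,\widetilde Z\le m$, then $F,\widetilde F\le2m$. Since $F\widetilde F-m^2=m(F-m)+F(\widetilde F-m)$, \eqref{eq-Xi} gives
\[
\Xi\le\exp\Big(\frac{\gamma^2}m|F-m|\Big)\exp\Big(\frac{\gamma^2}m|\widetilde F-m|\Big)\exp\big(2\beta^4m^2B^2\|M\|_\op^2\big).
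\]
By H\"older's inequality, it suffices to bound the third moment of each factor. For the first two factors, use Lemma~\ref{lem-overlap} with $\lambda=\pm3\gamma^2/m$, recalling that $\gamma^2\le ck$.

For the last factor, note that $M=\sum_j\epsilon_j\epsilon'_je_{z_j}e_{z'_j}^\top$. Given the labels, (F3) applies with $v=B$. Integrating the tail bound gives $\E\exp\{\|M\|_\op^2/(4B)\}\le1+2k\le n$. By \eqref{eq-range},
\[
6\beta^4m^2B^2\le\frac{6c^2\log^2(k)}{B^2}\le\frac1{4B\log(n)}.
\]
By Jensen's inequality, the third moment of the last factor is at most $n^{1/\log(n)}=e$. Thus $\E\Xi\le C$, which completes the proof.
\end{proof}

\end{document}
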